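# Time overhead of optimal jerk segments for systems with arbitrarily many oscillatory modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jerk segment changes the acceleration of a slider under a jerk limit and leaves the machine frame at rest. For a frame with one mode, the time-optimal segment exceeds the rigid-body time by less than half a period, and it gains time over input shaping through sections of negative jerk. This paper asks how large the overhead becomes for a linear frame with any finite number of undamped or underdamped modes, and whether the gain from negative jerk accumulates over the modes. The largest overhead over all acceleration levels is determined up to absolute constant factors by an explicit expression with two terms, one for crowding of the eigenfrequencies and one for damping. If all damping ratios are at most $1/\sqrt2$, a single nonnegative shaper attains this worst-case overhead up to an absolute factor. Without a bound on the damping ratios this is false. The constants do not depend on the number or spacing of the modes. Those in the upper bounds are not evaluated.

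**Note to Practitioners.** Cascading one shaper per mode adds half a period for each mode, which can be far more than necessary. The expression derived here gives the order of magnitude of the unavoidable worst-case delay from eigenfrequencies and damping ratios alone. It concerns exact cancellation in a nominal model and should be read as a scaling law.

**Index Terms.** Motion planning, time-optimal control, input shaping

## I. Introduction

Fast positioning axes excite the frames they are mounted on, and the resulting oscillation limits their accuracy. Auer and Woittennek [1] avoid it by assembling trajectories from *jerk segments*, which are transitions between acceleration levels that end with the frame in equilibrium. For one mode with damped frequency $\omega_{\rm d}$, the optimal duration lies in
$$\Big[\frac{a_{\max}}{j_{\max}},\ \frac{a_{\max}}{j_{\max}}+\frac{\pi}{\omega_{\rm d}}\Big).$$
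The width of this interval does not depend on the acceleration level, so a line search with a fixed number of steps suffices. The upper end is the duration obtained with a ZV shaper. The optimal segment improves on it by using sections of negative jerk, which can make the acceleration overshoot.

An extension to several modes is suggested in [1], and it raises a question that precedes any algorithm. How wide must the interval be for a general spectrum, and can negative jerk make it much narrower than any nonnegative shaper does?

### A. Related work

Cascaded ZV shapers [2] give the width $\sum_k\pi/\omega_{{\rm d},k}$. Shorter commands are obtained by treating the modes simultaneously [3], by negative impulses [4], or by numerical time-optimal control [5]. For rest-to-rest motion with one undamped mode, Keppler [6] determined the cost of flexibility exactly.

In the dual problem of zero-free intervals of trigonometric polynomials, the cascade bound is a theorem of Kozma and Oravecz [7], who also solve the case of consecutive integer frequencies; see also [8]. For undamped, uniformly separated frequencies, Ingham's inequalities [9] give estimates that depend only on the gap.

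For infinite spectra, the shortest support of a cancelling function is given by the theory of Beurling and Malliavin [10]. Redheffer [11] expressed it by comparing reciprocal frequencies with those of a harmonic sequence. These results assign length zero to every finite spectrum, and they restrict neither amplitude nor sign. The expression used below is a finite version of Redheffer's. Its upper bound uses the uniform multiplier lemma of Bourgain and Dyatlov [12] and a pairing of zeros in the reciprocal variable, a device from proofs of Redheffer's criterion (cf. [13]).

Negative jerk is removed by the saddle-point method, as used for the positivity of high powers of polynomials [14], [15]. The qualitative problem of making a compactly supported distribution positive by convolution was studied by Ho [16].

### B. Contribution of this paper

Theorem 1 determines the worst-case overhead of time-optimal jerk segments up to absolute factors, for every finite spectrum with damping ratios below one. Theorem 2 shows that, for damping ratios up to $1/\sqrt2$, the shortest nonnegative shaper is longer by at most an absolute factor. For such damping, Corollary 1 gives the order of the minimal time without acceleration overshoot at every acceleration level.

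### C. Organisation of paper

Section II introduces the model, and Section III reduces the problem to one about entire functions. The overhead is estimated in Section IV, and negative sections are removed in Section V. Section VI contains comparisons. Sections VII and VIII give a discussion and an outlook.

## II. Model and mathematical background

The slider position $z$ drives $m\ge1$ modes,
$$\ddot x_k+2\zeta_k\omega_k\dot x_k+\omega_k^2x_k=-m_k^\star\ddot z,\qquad m_k^\star\neq0,$$
with $0<\omega_1\le\dots\le\omega_m$ and $0\le\zeta_k<1$. Put
$$\delta_k=\zeta_k\omega_k,\qquad \omega_{{\rm d},k}=\omega_k\sqrt{1-\zeta_k^2},\qquad s_k=\delta_k+i\omega_{{\rm d},k}.$$
The normalized input is $u=z^{(3)}/j_{\max}$, and the rigid-body time is $a=a_{\max}/j_{\max}$. Transforms are written $\hat u(s)=\int e^{st}u(t)\,dt$.

A segment starts from rest and ends at time $T$ with $\ddot z=a_{\max}$ and $\dot x_k=\ddot x_k=0$. Since $\dot x_k$ is an oscillator driven by $u$, a jerk segment is a measurable function on $[0,T]$ with
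$$|u|\le1,\qquad \hat u(0)=a,\qquad \hat u(s_k)=0\quad(k=1,\dots,m).\tag{1}$$
A value $s_k$ may be listed $q$ times, in which case a zero of order at least $q$ is required throughout. This covers the usual derivative constraints for robustness.

Let $t_{\rm f}(a)$ be the least $T$ for which (1) is solvable. It is attained, by weak-\* compactness. The **worst-case overhead** is
$$D=\sup_{a>0}\,\big(t_{\rm f}(a)-a\big).$$
It is positive, since $u\equiv1$ violates (1) for small $T$.

A **nonnegative shaper** is a compactly supported probability measure $\phi$ with $\hat\phi(s_k)=0$ for all $k$. Let $L$ be the least length of an interval carrying one. The input $\phi*\mathbf 1_{[0,a]}$ is a jerk segment with $0\le u\le1$. Together with the ZV cascade, this gives
$$D\le L\le\sum_k\frac{\pi}{\omega_{{\rm d},k}}.\tag{2}$$

**Spectral expression:** For a trial time $\theta>0$, the frequencies are raised just enough to be $1/\theta$ apart:
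$$\nu_0=0,\qquad \nu_k=\max\{\omega_k,\ \nu_{k-1}+1/\theta\}.$$
Define
$$R_{\rm c}(\theta)=\sum_k\Big(\frac1{\omega_k}-\frac1{\nu_k}\Big),\qquad R_{\rm d}=\sum_k\frac{\zeta_k}{\omega_k},$$
$$\boxed{\,R=\inf_{\theta>0}\big(\theta+R_{\rm c}(\theta)\big)+R_{\rm d}\,.}\tag{3}$$
The crowding term $R_{\rm c}$ is nonnegative and nonincreasing in $\theta$. Since $1/\nu_1\le\theta$, the infimum is at least $1/\omega_1$. The quantities $D$, $L$ and $R$ all scale like time.

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. The classical theorems of Jensen, Bernstein, Paley–Wiener and Phragmén–Lindelöf are used as in [17]. The last is used in the following form: an entire function of exponential type at most $\ell$ that is bounded by one on the imaginary axis is bounded by $e^{\ell|\operatorname{Re}s|}$ everywhere.

## III. Method explained: annihilators

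An **annihilator of type $\ell$** is an entire function $G$, real on the real axis, with
$$G(0)=1,\qquad G(s_k)=0\quad(k=1,\dots,m),\qquad |G(s)|\le e^{\ell|\operatorname{Re}s|}.$$
Let $\ell^\star$ be the infimum of the possible types. This section shows that $\ell^\star$ and $D$ are comparable.

The basic filter is the moving average over $[-1,1]$, with transform $S(s)=\sinh(s)/s$. By Appendix A,
$$\frac{|S(\sigma+i\omega)|^2}{S(\sigma)^2}\le\Big(1+\frac{\omega^2}{3+\sigma^2}\Big)^{-1}\qquad(\sigma,\omega\in\mathbb R).\tag{4}$$

**Normalization:** Let $H$ be entire of exponential type at most $\ell$, real on the real axis, with $H(0)=1$ and $H(s_k)=0$. If $|H(i\omega)|^2\le1+b^2\omega^2/3$, then by (4) the function $H(s)S(bs)$ is an annihilator of type $\ell+b$.

### A. From jerk segments to annihilators

Take the optimal segment for $a=D$, whose duration satisfies $T\le2a$. The function $H(s)=e^{-sT/2}\hat u(s)/a$ has type at most $T/2$, and
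$$|H(i\omega)|^2=1-\frac1{a^2}\iint u(t)u(t')\big(1-\cos\omega(t-t')\big)\,dt\,dt'\le1+\frac{\omega^2T^4}{12a^2}\le1+\frac{T^2\omega^2}3 .$$
Normalization gives type $3T/2$. Hence
$$\ell^\star\le3D.\tag{5}$$

### B. From annihilators to jerk segments

Let $G$ be an annihilator of type $\ell$. By the Paley–Wiener theorem, $G(s)S(\ell s)=\hat g(s)$ for a real function $g$ on $[-2\ell,2\ell]$ with $\int g=1$. Plancherel's theorem gives $\|g\|_2^2\le1/(2\ell)$, so $\|g\|_1\le\sqrt2$.

For $W>0$ put
$$h(t)=\exp\Big(-\frac{\operatorname{dist}(t,\mathbb R\setminus[0,W])}{4\ell}\Big),\qquad u=g*(1-h)=1-g*h .$$
For $|t'|\le2\ell$ one has $|h(t-t')-h(t)|\le(\sqrt e-1)h(t)$. Therefore
$$|g*h-h|\le\sqrt2(\sqrt e-1)\,h\le h\le1,$$
which gives $0\le g*h\le2$ and $|u|\le1$.

The transform of $u$ vanishes at the $s_k$, and its support lies in an interval of length $W+4\ell$. Its integral $a=\int(1-h)$ is at least $W-8\ell$ and takes every positive value as $W$ varies. Thus $t_{\rm f}(a)\le a+12\ell$ for all $a$, and
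$$D\le12\,\ell^\star.\tag{6}$$

### C. Integral representation

For $0<\zeta\le1$ define
$$K_\zeta(s)=\frac1{4\zeta}\log\left|\frac{s^2+2\zeta s+1}{s^2-2\zeta s+1}\right|,\qquad K_0(s)=\operatorname{Re}\frac{s}{1+s^2}.$$
These kernels are nonnegative for $\operatorname{Re}s>0$, and $K_\zeta(\sigma)/\sigma\to1$ as $\sigma\downarrow0$.

For an annihilator $G$ of type $\ell$, the function $e^{-\ell s}G(s)$ is bounded by one in the right half-plane and analytic across its boundary. It is therefore the product of a Blaschke product, an outer function and a factor $e^{-\tau s}$ with $\tau\ge0$ [17, Ch. III]. Combining conjugate points gives
$$\log|G(s)|=\beta\operatorname{Re}s-\int K_\zeta(s/r)\,d\mu(r,\zeta),\qquad\operatorname{Re}s>0,\tag{7}$$
with $\beta\le\ell$. The positive measure $\mu$ has two parts:

- the density $-\frac2{\pi r}\log|G(ir)|\,dr$ on $r>0$, $\zeta=0$;
- for each zero $w$ with $\operatorname{Re}w>0$, a mass $2\zeta$ at $r=|w|$, $\zeta=\operatorname{Re}w/|w|$.

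The bound on $G$ and $G(0)=1$ imply $|G'(0)|\le\ell$. Divide (7) by $s=\sigma$ and let $\sigma\downarrow0$. Fatou's lemma yields
$$\frac2\pi\Lambda+4R_{\rm d}\le\int\frac{d\mu}{r}\le2\ell,\qquad\text{where}\quad \Lambda=\int_0^\infty\frac{-\log|G(ir)|}{r^2}\,dr .\tag{8}$$

## IV. Calculation of the overhead from the spectrum

It remains to compare $\ell^\star$ with $R$.

### A. Lower bound

Let $G$ be an annihilator of type $\ell$, and take $\theta=36\ell$. Jensen's formula on $|s|\le er$, applied to the zeros $s_k$ and $\bar s_k$, gives
$$\#\{k:\omega_k\le r\}\le e\ell r/\pi\le\ell r.\tag{9}$$
In particular, $\nu_1=\omega_1$.

Split the indices into consecutive blocks, starting a new block at each $j$ with $\nu_j=\omega_j$. A block with one element contributes nothing to $R_{\rm c}(\theta)$.

Consider a block $\{j,\dots,j+q\}$ with $q\ge1$, and put $\lambda=q/\theta$. All its $\omega_k$ and $\nu_k$ lie in $J=[\omega_j,\omega_j+\lambda]$. The intervals $J$ of different blocks are disjoint. The block contributes at most
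$$X=q\lambda/\omega_j^2$$
to $R_{\rm c}(\theta)$. By (9), $36\ell\lambda=q\le\ell(\omega_j+\lambda)$, so $r^2\le1.06\,\omega_j^2$ on $J$. At least one of the following cases occurs.

**At least $q/2$ modes of the block have $\delta_k\ge\lambda$:** These modes contribute $\sum\delta_k/\omega_k^2\ge X/3$ to $R_{\rm d}$.

**At least $q/2$ modes of the block have $\delta_k<\lambda$:** Since $|s_k-i\omega_k|\le\sqrt2\,\delta_k$, these zeros lie within $3\lambda$ of $ir$ for every $r\in J$. Jensen's formula on the disc of radius $9\lambda$ about $ir$ gives
$$\log|G(ir)|\le9\ell\lambda-\tfrac q2\log3\le-\tfrac q4 .$$
Hence $J$ contributes at least $X/5$ to $\Lambda$.

Summing over the blocks gives $R_{\rm c}(\theta)\le5\Lambda+3R_{\rm d}$. With (8),
$$R\le36\ell+5\Lambda+4R_{\rm d}\le(36+5\pi)\ell ,$$
and therefore
$$R\le52\,\ell^\star.\tag{10}$$

### B. Upper bound

The following form of the Beurling–Malliavin multiplier theorem is [12, Lemma 2.11], rescaled to the present transform.

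> **Multiplier lemma.** For every $C_0>0$ there is $c_0>0$ with the following property. Let $\Omega\ge0$ be a $C^1$ function on $\mathbb R$ with $|\Omega'|\le C_0$ and $\int\Omega(\omega)(1+\omega^2)^{-1}d\omega\le C_0$. Then some $\psi\in L^2$ supported in $[-1,1]$ satisfies $|\hat\psi(i\omega)|\le e^{-c_0\Omega(\omega)}$ on $\mathbb R$ and $\int_{-1}^1|\hat\psi(i\omega)|^2d\omega\ge c_0^2$.

The construction moves zeros of a moving average to the $s_k$ and compensates the resulting growth with this lemma.

**Assigning modes to integers:** Choose the time unit so that $2R=1$. Some $\theta\le1$ has $R_{\rm c}(\theta)\le1$, so $R_{\rm c}(1)\le1$. Take the $\nu_k$ for $\theta=1$. The integers $n_k=\lceil\nu_k\rceil$ are distinct, and $\nu_k\ge k$. The numbers $\varepsilon_k=1/s_k-1/(in_k)$ satisfy
$$\sum_k|\varepsilon_k|\le\sqrt2R_{\rm d}+R_{\rm c}(1)+\sum_k k^{-2}\le4 .$$
Call a mode *regular* if $|\varepsilon_k|n_k\le1/8$. Until the last step, sums and products run over regular modes only.

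**Moving the zeros:** Define
$$Y_k(s)=\Big(\frac1s-\frac1{in_k}\Big)^{-1},\qquad p_k=\big(1-\varepsilon_k^2Y_k^2\big)\big(1+|\varepsilon_k|^2Y_k^2\big),\qquad E(s)=S(\pi s)^4\prod_kp_k(s).$$
Each $(s-in_k)^4p_k(s)$ is a polynomial vanishing at $s_k$, and $S(\pi s)$ vanishes at the distinct points $in_k$. Thus $E$ is entire of type $4\pi$, has $E(0)=1$, and vanishes at the regular $s_k$ with the required multiplicities.

On the imaginary axis $Y_k$ is purely imaginary, so
$$|p_k|\le\big|1-|\varepsilon_kY_k|^4\big|\le\max\{1,|\varepsilon_kY_k|^4\}.$$
If $|\varepsilon_kY_k(i\omega)|>1$, then $|1/\omega-1/n_k|<1/(8n_k)$, and hence $0<\omega<2n_k$. With $d_k=2|\varepsilon_k|n_k^2\le n_k/4$, it follows that
$$\log|E(i\omega)|\le4\log|S(i\pi\omega)|+4\sum_k\log^+\frac{d_k}{|\omega-n_k|}\qquad(\omega\notin\mathbb Z).\tag{11}$$

**A Lipschitz majorant:** Let $\eta\in\mathbb R$ and $y=|\omega-\eta|$. Since $|\eta-n_k|\le2\max\{y,|\omega-n_k|\}$,
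$$\log^+\frac{d_k}{|\omega-n_k|}\le\log^+\frac{y}{|\omega-n_k|}+\log^+\frac{2d_k}{|\eta-n_k|}.$$
Consider the first terms on the right. By convexity, those with $|\omega-n_k|\ge1/2$ sum to at most $2\int_0^\infty\log^+(y/t)\,dt=2y$. At most one term remains. For it, $|S(i\pi\omega)|\le\min\{1,2|\omega-n_k|\}$, so this term plus $\log|S(i\pi\omega)|$ is at most $\log^+(2y)\le y$.

Thus (11) gives, by continuity for all $\omega$,
$$\log|E(i\omega)|-12|\omega-\eta|\le4\sum_k\log^+\frac{2d_k}{|\eta-n_k|}.\tag{12}$$
Let $\Omega(\eta)$ be the positive part of the supremum over $\omega$ of the left side. Then $\Omega$ is $12$-Lipschitz and $|E(i\eta)|\le e^{\Omega(\eta)}$. The $k$-th summand in (12) has integral $4d_k$ and is supported in $\eta\ge n_k/2$. Therefore
$$\int\frac{\Omega(\eta)}{1+\eta^2}\,d\eta\le64\sum_k\frac{d_k}{n_k^2}\le512 .$$

**Compensating the growth:** Apply the multiplier lemma to the average of $\Omega$ over $[\eta,\eta+1]$. This average is $C^1$, is $12$-Lipschitz, and differs from $\Omega$ by at most $12$, so $c_0$ is absolute. Choose $\eta_0\in[-1,1]$ with $|\hat\psi(i\eta_0)|\ge c_0/2$, and put
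$$H_0(s)=E(s)\left(\frac{\hat\psi(s+i\eta_0)}{\hat\psi(i\eta_0)}\right)^{\lceil1/c_0\rceil},\qquad H(s)=H_0(s)\overline{H_0(\bar s)}.$$
The power is bounded by $Ce^{-\Omega(\omega)}$ at $s=i\omega$. Hence $H$ has type at most $C$, is bounded by $C$ on the imaginary axis, is real on the real axis, and has $H(0)=1$.

The even function $|H(i\omega)|^2$ has second derivative at most $C$ by Bernstein's inequality, so it is at most $1+C\omega^2$. Normalization gives an annihilator of type $C$ for the regular modes.

**Remaining modes:** A mode that is not regular has $1/\omega_k\le|\varepsilon_k|+1/n_k\le9|\varepsilon_k|$. For each such mode, multiply by
$$\big(1-2\zeta_ks/\omega_k+s^2/\omega_k^2\big)\,S(\sqrt3\,s/\omega_k)^2 .$$
This factor vanishes at $s_k$, has type $2\sqrt3/\omega_k$, and is bounded by one on the imaginary axis by (4). The added types sum to at most $72\sqrt3$.

Hence $\ell^\star\le CR$ in the original time unit. Together with (5), (6) and (10), this proves the first result.

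**Theorem 1.** *There is an absolute constant $C_1$ such that, for every finite set of modes with $0\le\zeta_k<1$, the expression (3) satisfies*
$$\frac{R}{156}\ \le\ \sup_{a>0}\,\big(t_{\rm f}(a)-a\big)\ \le\ C_1R .$$

## V. Jerk segments without negative sections

In this section $\zeta_k\le1/\sqrt2$ for all $k$. An annihilator is turned into a nonnegative shaper by filtering it with moving averages of dyadic lengths. The number of averages of each length is read off from the measure $\mu$, so that (8) bounds their total length. The multiplier lemma is not needed for this.

### A. Construction of the filter

Let $G$ be an annihilator, and choose the time unit so that its type is $\ell=1/16$.

**Removing strongly damped zeros:** Consider the zeros $w$ with $|\operatorname{Im}w|<|\operatorname{Re}w|$. None of them is an $s_k$. On the imaginary axis, the factor $1-s/w$ of a real zero has modulus at least one. So does the product of the two factors of a conjugate pair, whose squared modulus is $1+(4\zeta^2-2)x^2+x^4$ with $x=\omega/|w|$ and $\zeta=\operatorname{Re}w/|w|$.

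Dividing out finitely many real zeros and pairs therefore leaves an annihilator of type $\ell$. By (8), applied to $G(s)$ and $G(-s)$, these zeros have $\sum1/|w|<\infty$, so all of them can be divided out by passing to the limit. From now on $G$ has no such zeros. In particular, $G>0$ on $\mathbb R$.

On $|s|\le1/\ell$ one has $|G-1|\le e+1<4$. Schwarz's lemma gives
$$|G(s)-1|\le1/2\qquad(|s|\le2).\tag{13}$$

**Choosing the averages:** Let $\tilde\mu$ be the sum of the measures in (7) for $G(s)$ and $G(-s)$. Put $I_0=(0,1]$, $I_n=(2^{n-1},2^n]$ for $n\ge1$, and
$$M_n=1+\big\lceil\tilde\mu(r\in I_n)\big\rceil,\qquad \Psi(s)=\prod_{n\ge0}S(2^{-n}s)^{M_n}.$$
By (8), $\sum M_n2^{-n}\le4+4\ell\le5$. Thus $\Psi$ is the transform of a probability measure on $[-5,5]$.

For real $\sigma$ define
$$\rho_n=\sqrt{4^n+\sigma^2},\qquad V=\sum_n\frac{M_n}{\rho_n^2},\qquad Q(\omega)=\sum_nM_n\log\Big(1+\frac{\omega^2}{3\rho_n^2}\Big),$$
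and let $\Delta$ be the disc $|s-\sigma|\le\rho_0/16$. Note that
$$V\ge\rho_0^{-2},\qquad Q(\omega)\ge\log(1+V\omega^2/3).\tag{14}$$
Applying (4) and the second estimate of Appendix A to each factor gives
$$\log\frac{|\Psi(\sigma+i\omega)|}{\Psi(\sigma)}\le-\frac{Q(\omega)}2,\qquad|(\log\Psi)''|\le CV\ \text{ on }\Delta.\tag{15}$$

The $M_n$ were chosen so that $G$ is controlled by the same quantities:
$$\log\frac{|G(\sigma+i\omega)|}{G(\sigma)}\le C\,Q(\omega),\qquad|(\log G)''|\le CV\ \text{ on }\Delta.\tag{16}$$
This is verified in two cases.

**Case $|\sigma|\le1$:** By (13), $(\log G)''$ is bounded by $C$ on $|s|\le3/2$. This disc contains $\Delta$, and $V\ge1/2$, which gives the second estimate.

For $|\omega|\le1$, Taylor's formula bounds the logarithm in (16) by $C\omega^2$, because the linear term of $\log G$ is purely imaginary. For $|\omega|>1$, the logarithm is at most $\ell+\log2$. Since $Q(\omega)\ge\log(1+\omega^2/6)$, the first estimate follows.

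**Case $|\sigma|>1$:** By symmetry, let $\sigma>1$. Then $\Delta$ lies in the zero-free sector of the right half-plane, and the measure in (7) is carried by $\zeta\le1/\sqrt2$.

Put $\rho=\sqrt{r^2+\sigma^2}$. By Appendix B, on $|s-\sigma|\le\rho/8$ the kernel $K_\zeta(s/r)$ is the real part of a holomorphic function $\kappa$ with $|\kappa''|\le C/\rho^2$. Moreover, for all real $\omega$,
$$K_\zeta\Big(\frac\sigma r\Big)-K_\zeta\Big(\frac{\sigma+i\omega}r\Big)\le C\min\Big\{1,\frac{\omega^2}{\rho^2}\Big\}.\tag{17}$$
For $r\in I_n$ one has $\rho\ge\rho_n/2$, where $\sigma>1$ is used for $n=0$. In particular, the disc $|s-\sigma|\le\rho/8$ contains $\Delta$. Integrating both kernel estimates in (7) gives (16).

### B. Sign of the filtered command

Put $F=G\Psi^N$ and $\Phi=\log F$, with an integer $N$ to be fixed. The constants below are independent of $N$, $\sigma$ and $G$.

If $N$ exceeds an absolute constant, (14)–(16) and Bernoulli's inequality give
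$$\frac{|F(\sigma+i\omega)|}{F(\sigma)}\le e^{-NQ(\omega)/4}\le\Big(1+\frac{NV\omega^2}{12}\Big)^{-1}.\tag{18}$$
On $\Delta$ one has $|\Phi''|\le CNV$. Cauchy's estimate and (14) then give
$$|\Phi'''(s)|\le CNV/\rho_0\le CNV^{3/2}\qquad(|s-\sigma|\le\rho_0/32).\tag{19}$$

By (18) and the Paley–Wiener theorem, $F=\hat\phi$ for a continuous real function $\phi$ supported in $[-5N-1,5N+1]$, with $\int\phi=1$. For every real $\sigma$,
$$e^{\sigma t}\phi(t)=\frac1{2\pi}\int F(\sigma+i\omega)e^{-i\omega t}\,d\omega.\tag{20}$$
The range of $\Phi'$ on the real axis is an interval, and the sign of $\phi$ is determined separately inside and outside it.

**Inside the range:** Let $t=\Phi'(\sigma)$ and substitute $\omega=\xi/\sqrt{NV}$. By (20), $\phi(t)$ is a positive multiple of $\int\operatorname{Re}\chi(\xi)\,d\xi$, where
$$\chi(\xi)=e^{-i\omega t}F(\sigma+i\omega)/F(\sigma).$$
For $|\xi|\le N^{1/8}$ and large $N$, one has $|\omega|\le N^{-3/8}\rho_0\le\rho_0/32$. Taylor's formula and (19) give
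$$\log\chi(\xi)=-\frac{\Phi''(\sigma)}{2NV}\,\xi^2+e(\xi),\qquad|e(\xi)|\le\frac{C|\xi|^3}{\sqrt N}\le CN^{-1/8}.$$
The coefficient of $\xi^2$ is real and bounded in modulus by $C$. For large $N$, therefore, $\operatorname{Re}\chi\ge0$ on $|\xi|\le N^{1/8}$ and $\operatorname{Re}\chi\ge c$ on $|\xi|\le1$.

By (18), the region $|\xi|>N^{1/8}$ contributes at most $24N^{-1/8}$ in modulus. Fix an absolute $N$ that meets all these requirements and has $24N^{-1/8}<2c$. Then $\phi(t)>0$.

**Outside the range:** Let $t>t_+=\sup\Phi'$. For $\sigma>0$ one has $F(\sigma)\le e^{t_+\sigma}$. By (20), (18) and (14),
$$|\phi(t)|\le C\sqrt{1+\sigma^2}\;e^{-(t-t_+)\sigma}.$$
Letting $\sigma\to\infty$ gives $\phi(t)=0$. The same argument with $\sigma\to-\infty$ applies for $t<\inf\Phi'$.

By continuity, $\phi\ge0$ everywhere. Since $\hat\phi=G\Psi^N$ vanishes at the $s_k$, it is a nonnegative shaper of length at most $10N+2=16(10N+2)\,\ell$. Hence $L\le C\ell^\star$. With (2) and (5), this proves the second result.

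**Theorem 2.** *There is an absolute constant $C_2$ such that, for every finite set of modes with $\zeta_k\le1/\sqrt2$, the length $L$ of the shortest nonnegative shaper satisfies*
$$D\le L\le C_2D .$$
*In particular, $L$ and $R$ agree up to absolute factors.*

### C. Edge-case

Problem (1) permits $|\ddot z|>a_{\max}$ during the segment. This is the edge case observed in [1]. Let $t_{\rm f}^{\rm b}(a)$ be the minimal time under the additional bound $|\ddot z|\le a_{\max}$, and let $t_{\rm f}^+(a)$ be the minimal time under $u\ge0$.

Take a segment of duration $T$ with $|\alpha|\le1$, where $\alpha=\ddot z/a_{\max}$. Integration by parts gives
$$e^{-i\omega T}\hat u(i\omega)/a=1-i\omega A,\qquad A=\int_0^T\alpha(t)e^{i\omega(t-T)}dt .$$
Here $|A|\le T$ and $|\operatorname{Im}A|\le|\omega|T^2/2$, so the squared modulus is at most $1+2T^2\omega^2$. Normalizing $e^{-sT/2}\hat u(s)/a$ gives $\ell^\star\le(\tfrac12+\sqrt6)T\le3T$. Combined with (10) and the two theorems, this yields a statement for each acceleration level.

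**Corollary 1.** *If all $\zeta_k\le1/\sqrt2$, then for every $a>0$*
$$\max\{a,\ R/156\}\le t_{\rm f}^{\rm b}(a)\le t_{\rm f}^+(a)\le a+C_1C_2R .$$
*Once overshoot is excluded, negative jerk therefore shortens a segment by at most an absolute factor.*

## VI. Comparison to other approaches

**One mode:** On an interval shorter than $\pi/\omega_{{\rm d},1}$, the values $e^{s_1t}$ lie in an open half-plane bounded by a line through the origin. Hence $L=\pi/\omega_{{\rm d},1}$.

Without damping, the unity-magnitude shaper [4] has impulses $1,-1,1$ spaced by $\pi/(3\omega_1)$. Its step response lies in $[0,1]$, so its convolution with $\mathbf 1_{[0,a]}$ satisfies (1). Thus $D\le2\pi/(3\omega_1)$, which shows $C_2\ge3/2$.

For any damping ratio, $R\le2/\omega_1$. By Theorem 1, $L/D\to\infty$ as $\zeta_1\to1$. Some restriction on the damping in Theorem 2 is therefore necessary.

**Separated modes with damping:** If $\omega_{k+1}-\omega_k\ge\omega_1$ for all $k$, then $R_{\rm c}(1/\omega_1)=0$ and
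$$R=\frac1{\omega_1}+\sum_k\frac{\zeta_k}{\omega_k}.$$
For $\omega_k=k\omega_1$ and a common damping ratio $\zeta$, the worst-case overhead is of order $(1+\zeta\log m)/\omega_1$. The cascade needs at least $(\pi/\omega_1)\log m$, whatever the damping. Damping thus makes exact cancellation slower here: the overhead is bounded in $m$ for $\zeta=0$ and unbounded for every fixed $\zeta>0$.

For shapers, the damping term has an explicit constant. The transform of a centred shaper is an annihilator of type $L/2$, so (8) gives $L\ge4\sum_k\zeta_k/\omega_k$ for every spectrum.

**Robust cancellation of several resonances:** Let undamped frequencies $w_1,\dots,w_p$ with $w_{n+1}\ge2w_n$ be cancelled to orders $q_n\ge2$. Put
$$P=\Big(\sum_n q_n^2/w_n^2\Big)^{1/2}.$$
For $\theta=P$, the copies of $w_n$ are raised to $w_n+j/\theta$, $0\le j<q_n$. Different groups do not interact, because $q_n/\theta\le w_n$. Hence $R_{\rm c}(P)\le P/2$.

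For $\theta\le P$, copy $j$ contributes at least
$$\frac{j}{w_n(\theta w_n+j)}\ge\frac{j}{2Pw_n^2},$$
so $R_{\rm c}(\theta)\ge P/8$. Therefore
$$P/8\le R\le3P/2 .$$
The cascade adds the delays $\pi q_n/w_n$ of the individual resonances. For the optimal segment and for the best nonnegative shaper, they add in squares up to absolute factors. If all $p$ delays are equal, the cascade loses a factor of order $\sqrt p$.

## VII. Discussion

### A. Applicability to other systems and evaluation

Only the poles enter the results, so they apply to any single-input linear system whose terminal conditions take the form (1).

The function $R_{\rm c}(\theta)$ is evaluated in one pass through the sorted frequencies. It is continuous and nonincreasing, so $R_{\rm c}(\theta)=\theta$ has a unique root $\theta^\star$. This root can be found by bisection on $[1/(2\omega_1),\sum_k1/\omega_k]$, and the infimum in (3) lies between $\theta^\star$ and $2\theta^\star$.

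### B. Limitations of the approach

The constant $C_1$ inherits the non-explicit constant of the multiplier lemma. The constant $C_2$ could be traced through Section V, but the result would be far too large for design purposes. A gain by a constant factor can still matter on a machine, so Theorem 2 does not make time-optimal segments redundant.

Theorems 1 and 2 concern the worst acceleration level. At individual levels the overhead can vanish, as it does for one undamped mode with $a\omega_1=2\pi$. All listed modes are cancelled exactly, however weakly they are coupled. Tolerances on residual oscillation are not considered.

## VIII. Conclusion and outlook

For any finite set of undamped or underdamped modes, the half-period interval of the one-mode problem is replaced by an interval whose necessary and sufficient width is $R$, up to absolute factors. For damping ratios up to $1/\sqrt2$, a nonnegative shaper achieves the same order, so the worst-case benefit of negative jerk stays bounded as modes are added. The best value of $C_2$, known here only to be finite and at least $3/2$, remains open. So does a construction attaining order $R$ with constants small enough for implementation.

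## Appendix A: Estimates for the moving average

The inequalities
$$\sinh^2\sigma\ge\sigma^2(1+\sigma^2/3),\qquad \sin^2\omega\le\frac{3\omega^2}{3+\omega^2}$$
hold for all real arguments. The first follows from the Taylor series. The second follows from the Laurent series of $\sin^{-2}\omega$ for $|\omega|<\pi$ and is trivial otherwise. They imply
$$\frac{\sin^2\omega}{S(\sigma)^2}\le\frac{9\omega^2}{(3+\sigma^2)(3+\omega^2)}\le\frac{3\omega^2}{3+\sigma^2+\omega^2}.$$
Since $|\sinh(\sigma+i\omega)|^2=\sinh^2\sigma+\sin^2\omega$,
$$\frac{|S(\sigma+i\omega)|^2}{S(\sigma)^2}=\frac{\sigma^2+S(\sigma)^{-2}\sin^2\omega}{\sigma^2+\omega^2}\le\frac{3+\sigma^2}{3+\sigma^2+\omega^2},$$
which is (4).

The second estimate is
$$|(\log S)''(s)|=\big|s^{-2}-\sinh^{-2}s\big|\le\frac C{1+\sigma^2}\qquad\text{for }|s-\sigma|\le\frac{\sqrt{1+\sigma^2}}{16}.$$
For $|\sigma|\le1$ it holds because the function is holomorphic on $|s|\le2$. For $|\sigma|>1$ it holds because $|s|$ and $|\sinh s|$ are both at least $|\operatorname{Re}s|\ge|\sigma|/2$.

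## Appendix B: Estimates for the kernel

Let $0\le\zeta\le1/\sqrt2$, $\sigma>0$ and $\rho=\sqrt{r^2+\sigma^2}$. Near the real axis, $K_\zeta(s/r)=\operatorname{Re}\kappa(s)$, where $\kappa(0)=0$ and
$$\kappa'(s)=\frac{r(r^2-s^2)}{(s^2+r^2)^2-4\zeta^2r^2s^2}.$$
Each root $w$ of the denominator has $|w|=r$ and $|\operatorname{Re}w|=\zeta r$. Hence
$$|\sigma-w|^2\ge\rho^2-\sqrt2\,r\sigma\ge\rho^2/4 .$$
On $|s-\sigma|\le\rho/4$, therefore, $\kappa$ is holomorphic and $|\kappa'|\le Cr/\rho^2$. Cauchy's estimate gives $|\kappa''|\le C/\rho^2$ on $|s-\sigma|\le\rho/8$. Integration along the real axis gives
$$K_\zeta(\sigma/r)\le C\int_0^\infty\frac{r\,dt}{r^2+t^2}\le C .$$
For $|\omega|\le\rho/8$, estimate (17) follows from Taylor's formula, since $\kappa'(\sigma)$ is real. For $|\omega|>\rho/8$, it follows from the last bound and from $K_\zeta\ge0$.
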